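# Characterization of strong quadratic growth at regular controls for elliptic systems with control in the principal part

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the optimal control of strongly monotone quasi-linear elliptic systems of $N$ equations in $n\ge2$ variables. The control takes values in an arbitrary compact set and may enter the principal part. The data are $C^2$, with linear growth in the equation and quadratic growth in the cost. We show that a positive Hessian does not ensure a strong minimum, even together with strict forms of Pontryagin's principle and of the known maximum principle for control in the coefficients, and we identify the missing condition. At a continuous control with $C^1$ state and adjoint state, quadratic growth in the strong sense is equivalent to a second order condition together with a cell inequality. This inequality is posed on the whole space at interior points and on a half-space at boundary points. If $N<n$, strong neighborhoods restrict only the state. If $N\ge n$, they must also restrict the flux, in a weak norm. In the plane, if the state, the adjoint state and the dependence of the data on $x$ are Lipschitz, the continuity hypothesis is itself necessary for quadratic growth.

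**Keywords.** Control in the coefficients, quasi-linear elliptic systems, strong minima, quadratic growth, second order conditions, quasiconvexity.

**MSC.** 35J57, 49J45, 49K20.

## 1 Introduction

A control is a strong minimum if it is optimal among all feasible controls whose states are close to its own, however far these controls may be from it. For semi-linear elliptic equations, Bayen, Bonnans and Silva [3] proved that quadratic growth in this sense is equivalent to two conditions: quadratic growth of the Hamiltonian, and coercivity of the Hessian of the Lagrangian on the critical cone. Their proof builds on the theory for ordinary differential equations in [5], and parabolic equations are treated in [4, 8]. In these works the control acts through lower order terms. A large variation of the control on a small set then has a negligible effect on the state, and its cost can be read off the Hamiltonian.

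In optimal design and in coefficient identification the control enters the principal part, and this mechanism is lost. A variation on a small set changes the gradient of the state by an amount of order one. Its cost therefore depends on the shape of the set, and neighboring variations interact. Necessary conditions that account for the shape go back to Lurie [18] and Raitums [20]. See also [16], and [17] for second order necessary conditions. Sufficient conditions are discussed in the note [6], and in [1] under a Sobolev regularization that suppresses fine oscillations. We know of no published characterization of strong quadratic growth for such problems.

The closest results belong to the vectorial calculus of variations. Grabovsky and Mengesha [13] proved that a $C^1$ extremal with uniformly positive second variation is a strong minimizer under strict quasiconvexity conditions. This was extended to non-smooth domains in [7], and to linear differential constraints with constant coefficients in [14]. By [15], Lipschitz regularity of the extremal is not enough. These theorems cover neither a nonlinear state equation nor pointwise constraints on a control.

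This article treats strongly monotone quasi-linear systems with Dirichlet conditions, under the smoothness and growth assumptions (H1)-(H2) below. The control ranges over any compact set and may appear in every term, and the cost may depend on the gradient of the state. We call a control *regular* if it is continuous and its state and adjoint state are $C^1$, up to the boundary. The main result, theorem 4.9, is that at a regular control
$$\alpha_s=\min\{\alpha_\infty,\alpha_c\}.$$
Here $\alpha_s$ and $\alpha_\infty$ are the best constants of quadratic growth in the strong and in the weak sense. The second one is determined by the gradient and the Hessian of the cost. The number $\alpha_c$ is the best constant in a *cell inequality*, which at each point involves only the data frozen at that point. For a single equation and a scalar control with bounds, the criterion takes the form found in [3], with the cell inequality in place of the growth of the Hamiltonian.

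Examples show that the statement cannot be simplified:

- Even for one linear equation, the cell inequality is strictly stronger than the maximum principle of [16, 17].
- A separate inequality is needed at the boundary. In the calculus of variations this occurs only where the boundary values are free [2].
- Closeness of the states defines the right neighborhoods when $N<n$. When $N\ge n$, the fluxes must also be weakly close.

For a possibly discontinuous control with Lipschitz state and adjoint state, theorem 4.8 gives the same formula with a local constant in place of the pointwise constant $\alpha_c$. If moreover $n=2$ and the data are Lipschitz in $x$, quadratic growth forces regularity, so the pointwise characterization covers all such controls (corollary 4.10).

The proof rests on two decomposition results. Theorem 3.3 separates the small and the large values of a variation. This idea comes from [3, 5] and has a counterpart in [13]. The smoothing used in [3] is not available, and we show instead that the two parts decouple at a suitably chosen threshold. Theorem 3.4 then splits the large part in space, in the spirit of the localization arguments of [7, 13].

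Section 2 states the problem and the basic estimates. Section 3 contains the expansions and decompositions of the cost. Section 4 gives the necessary conditions, the characterization and the examples. Three technical proofs are collected in the appendix.

## 2 Problem statement and preliminary results

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded connected open set with $C^{1,1}$ boundary. We write $\|\cdot\|_s$ for $L^s$ norms, $|S|$ for Lebesgue measure and $H^1_0:=H_0^1(\Omega;\mathbb R^N)$. The elements of $E:=\mathbb R^N\times\mathbb R^{N\times n}$ are written $\xi=(\xi^0,\xi^1)$, and $Dy:=(y,\nabla y)$. Let $\Pi$ be the orthogonal projection of $L^2(\Omega;E)$ onto $\{D\phi\mid\phi\in H_0^1\}$. Thus $\Pi h=0$ means that $-\operatorname{div}h^1+h^0=0$.

Given a nonempty compact set $U\subset\mathbb R^m$, let $\mathcal K$ be the set of measurable maps $u:\Omega\to U$. The state $y_u\in H^1_0$ solves
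$$-\operatorname{div}a(x,Dy,u)+\varphi(x,Dy,u)=0\quad\text{in }\Omega.\tag{2.1}$$
With $F:=(\varphi,a)$, this reads $\Pi F(\cdot,Dy,u)=0$. The optimal control problem is
$$\min_{u\in\mathcal K}\ J(u):=\int_\Omega\ell(x,Dy_u,u)\,dx.\tag{$\mathcal{CP}$}$$
The following two assumptions are always in force.

**(H1)** The functions $F$, $\ell$ and their derivatives in $(\xi,u)$ up to order two exist and are continuous on $\overline\Omega\times E\times\mathbb R^m$.

**(H2)** There are $c,C>0$ such that, on $\overline\Omega\times E\times U$ and for all $\zeta\in E$,
$$|F_\xi|\le C,\qquad F_\xi\zeta\cdot\zeta\ge c|\zeta^1|^2,\qquad|\ell_\xi|\le C(1+|\xi|).$$

Equation (2.1) is then Lipschitz and strongly monotone on $H^1_0$, so it has a unique solution. The next assumption is used only in theorem 4.6 and corollary 4.10.

**(H3)** The functions $F$, $\ell$ and their first derivatives in $(\xi,u)$ are Lipschitz in $x$, uniformly for bounded $(\xi,u)$.

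The Hamiltonian is $H(x,\xi,\pi,u):=\ell(x,\xi,u)-\pi\cdot F(x,\xi,u)$. Fix $\bar u\in\mathcal K$, with state $\bar y$. By the Lax-Milgram theorem there is a unique *adjoint state* $\bar p\in H^1_0$ such that
$$\Pi H_\xi(\cdot,D\bar y,D\bar p,\bar u)=0.\tag{2.2}$$
Set $Y:=(D\bar y,D\bar p,\bar u)$. We write $F(x)$, $H(x)$, $H_\xi(x)$, and so on, for values at $(x,Y(x))$. **We assume throughout that $Y$ is bounded**, that is, that $\bar y$ and $\bar p$ are Lipschitz.

**Definition 2.1.** The control $\bar u$ is *regular* if $Y$ has a continuous representative on $\overline\Omega$.

For a variation $v\in\mathcal V:=\mathcal K-\bar u$, we set
$$I(v):=J(\bar u+v)-J(\bar u),\qquad z[v]:=y_{\bar u+v}-\bar y,\qquad X[v]:=(Dz[v],v),$$
$$g[v]:=F(\cdot,Dy_{\bar u+v},\bar u+v)-F(\cdot,D\bar y,\bar u).$$
The component $g^1[v]$ is the variation of the flux $a$. Strong neighborhoods are measured by
$$d_s(v):=\begin{cases}\|z[v]\|_2&\text{if }N<n,\\ \|z[v]\|_2+\|g^1[v]\|_{H^{-1}}&\text{if }N\ge n.\end{cases}$$

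**Definition 2.2.** The *growth rates* $\alpha_\infty,\alpha_1,\alpha_s\in[-\infty,\infty]$ are the values of
$$\lim_{\varepsilon\downarrow0}\ \inf\big\{I(v)/\|v\|_2^2\ \big|\ v\in\mathcal V\setminus\{0\},\ d(v)\le\varepsilon\big\}$$
for $d=\|\cdot\|_\infty$, $d=\|\cdot\|_1$ and $d=d_s$, respectively. The cost has local quadratic growth at $\bar u$ in the *weak*, *$L^1$* or *strong sense* if the corresponding rate is positive.

We use Meyers' estimate [19]. For systems, see [12, chapter 6].

**Theorem 2.3.** *Let $\mathbb B$ be a measurable field of linear maps of $\mathbb R^{N\times n}$ with $|\mathbb B|\le C$ and $\mathbb BM\cdot M\ge c|M|^2$. There are $q_0>2$ and $C_0$, depending only on $\Omega,N,c,C$, with the following property. If $z\in H^1_0$ and $\operatorname{div}(\mathbb B\nabla z)=f\in W^{-1,s}$, with $2\le s\le q_0$, then $\|\nabla z\|_s\le C_0\|f\|_{W^{-1,s}}$.*

Fix $q\in(2,q_0]$ with $1/q>1/2-1/n$, and let $q'<2$ be its conjugate exponent. Then $H_0^1\subset L^q$ and $W_0^{1,q'}\subset L^2$. The following lemma is proved in the appendix.

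**Lemma 2.4.** *For all $v\in\mathcal V$ and $s\in\{q',2,q\}$,*
$$\|X[v]\|_s+\|g[v]\|_s\le C\|v\|_s,\qquad\|z[v]\|_2+\|g[v]\|_{H^{-1}}\le C\|v\|_{q'}.\tag{2.3}$$
*In particular $\|X[v]\|_q^q\le C\|v\|_2^2$, since $U$ is bounded.*

**Remark 2.5.** By (2.3), $\alpha_s\le\alpha_1\le\alpha_\infty$. If $N=1$, the states are bounded in a Hölder space [11, chapter 8]. The $L^2$ and uniform topologies then agree on them, and our strong sense is that of [3].

## 3 Expansions and decompositions of the cost function

### 3.1 An exact expansion

For $X=(\zeta,w)\in E\times\mathbb R^m$, define
$$\begin{aligned}G(x,X)&:=F(x,D\bar y+\zeta,\bar u+w)-F(x),\\ W(x,X)&:=H(x,D\bar y+\zeta,D\bar p,\bar u+w)-H(x)-H_\xi(x)\cdot\zeta,\\ R(x,X)&:=W(x,X)-H_u(x)\cdot w.\end{aligned}$$
Then $g[v]=G(\cdot,X[v])$ and $\Pi g[v]=0$. Using (H1) for $|X|\le1$ and (H2) for $|X|\ge1$, we obtain, whenever $\bar u(x)+w\in U$,
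$$|G|\le C|X|,\qquad|G_\zeta|\le C,\qquad|R|\le C|X|^2,\qquad|W_\zeta|\le C|X|.\tag{3.1}$$
We measure how far a field $\zeta\in L^2(\Omega;E)$ is from solving the equation for $Dz[v]$ by its *defect*
$$e(\zeta,v):=\|\zeta-\Pi\zeta\|_2+\|\Pi G(\cdot,\zeta,v)\|_2.$$

**Lemma 3.1.** *For every $v\in\mathcal V$ we have $I(v)=\int_\Omega W(x,X[v])\,dx$. Moreover, with $e=e(\zeta,v)$,*
$$\|Dz[v]-\zeta\|_2\le Ce,\qquad\Big|I(v)-\int_\Omega W(x,\zeta,v)\,dx\Big|\le Ce\,(e+\|v\|_2).\tag{3.2}$$

*Proof.* Testing (2.1) with $\bar p$ gives $J(u)=\int H(x,Dy_u,D\bar p,u)$. Testing (2.2) with $z[v]$ gives $\int H_\xi(x)\cdot Dz[v]=0$. The formula for $I$ follows.

Strong monotonicity and Poincaré's inequality give $\|Dz[v]-\Pi\zeta\|_2\le C\|\Pi G(\cdot,\Pi\zeta,v)\|_2\le Ce$. This proves the first estimate. The second follows from it and from the bound on $W_\zeta$. □

### 3.2 Second order expansion for uniformly small variations

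For $v\in L^2(\Omega;\mathbb R^m)$, let $\hat z[v]\in H^1_0$ solve the linearized equation $\Pi(F_\xi(x)D\hat z+F_u(x)v)=0$. The Hessian of the Lagrangian is the continuous quadratic form
$$Q(v):=\int_\Omega H_{(\xi,u)^2}(x)\,(D\hat z[v],v)^2\,dx.$$

**Proposition 3.2.** *For $v\in\mathcal V$ with $\|v\|_\infty\to0$,*
$$I(v)=\int_\Omega H_u(x)\cdot v\,dx+\tfrac12Q(v)+o(\|v\|_2^2).$$

*Proof.* By (H1) and (3.1), for each $\theta>0$ there is $C_\theta$ such that, if $\bar u(x)+w\in U$,
$$|G(x,X)-G_X(x,0)X|^2+|R(x,X)-\tfrac12R_{XX}(x,0)X^2|\le\theta|X|^2+C_\theta|X|^q.$$
Take $X=(D\hat z[v],v)$. The proof of lemma 2.4 applies to the linearized equation, so $\|X\|_q^q\le C\|v\|_\infty^{q-2}\|v\|_2^2$. The left-hand side therefore has integral $o(\|v\|_2^2)$. In particular $e(D\hat z[v],v)=o(\|v\|_2)$, and (3.2) gives the result. □

### 3.3 Two decomposition results

**Theorem 3.3.** *For all $\theta,\varepsilon>0$ there is $\delta_0\in(0,\varepsilon)$ with the following property. Every $v\in\mathcal V$ admits a threshold $\delta\in[\delta_0,\varepsilon]$ such that $v^\flat:=v\mathbf 1_{\{|v|<\delta\}}$ and $v^\sharp:=v-v^\flat$ satisfy*
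$$|I(v)-I(v^\flat)-I(v^\sharp)|\le\theta\|v\|_2^2.$$

*Proof.* For any $\delta>0$, write $X^\flat:=X[v^\flat]$, $X^\sharp:=X[v^\sharp]$ and $\iota(\delta):=\int_\Omega|X^\flat||X^\sharp|$.

a) We first bound the error in terms of $\iota(\delta)$. For $f=G$ or $f=R$, let
$$\rho_f:=f(x,X^\flat+X^\sharp)-f(x,X^\flat)-f(x,X^\sharp).$$
Put $S:=|X^\flat|+|X^\sharp|$ and let $K\ge1$. Where $S\le K$, the local bound on second derivatives gives $|\rho_G|^2+|\rho_R|\le C_K|X^\flat||X^\sharp|$. Elsewhere (3.1) gives the bound $CS^2\le CK^{2-q}S^q$. By lemma 2.4,
$$\|\rho_G\|_2^2+\|\rho_R\|_1\le CK^{2-q}\|v\|_2^2+C_K\,\iota(\delta).\tag{3.3}$$
The pair $X^\flat+X^\sharp$ has control component $v$ and defect $\|\Pi\rho_G\|_2$. Since $W-R$ is linear, lemma 3.1 yields
$$|I(v)-I(v^\flat)-I(v^\sharp)|\le C\|\rho_G\|_2(\|\rho_G\|_2+\|v\|_2)+\|\rho_R\|_1.\tag{3.4}$$

b) We now choose the threshold. Note that $(2-q)/q+(2-q')/q'=0$. The inequalities of Hölder and Young, together with (2.3), give
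$$\iota(\delta)\le C\|v^\flat\|_q\|v^\sharp\|_{q'}\le C\big(\delta^{2-q}\|v^\flat\|_q^q+\delta^{2-q'}\|v^\sharp\|_{q'}^{q'}\big)=:C\beta(\delta).$$
By Fubini's theorem,
$$\int_0^\infty\beta(\delta)\,\frac{d\delta}{\delta}=\Big(\frac1{q-2}+\frac1{2-q'}\Big)\|v\|_2^2.$$
Hence some $\delta\in[\delta_0,\varepsilon]$ satisfies $\iota(\delta)\le C\|v\|_2^2/\log(\varepsilon/\delta_0)$. We conclude from (3.3)-(3.4) by taking first $K$ large and then $\delta_0$ small. □

**Theorem 3.4.** *Let $v_k\in\mathcal V\setminus\{0\}$ and $t_k:=\|v_k\|_2$, and suppose that $d_s(v_k)=o(t_k)$. For all $\theta,r>0$ there are finitely many disjoint open sets $P_i$ of diameter at most $r$, covering $\Omega$ up to a null set, such that along a subsequence*
$$\Big|I(v_k)-\sum_iI(\mathbf 1_{P_i}v_k)\Big|\le\theta t_k^2.$$

*Proof.* Write $z_k,X_k,g_k$ for the fields associated with $v_k$, extended by zero outside $\Omega$. Along a subsequence, $g_k/t_k$ converges weakly in $L^2$ to some $g$ with $\Pi g=0$, and $t_k^{-2}|X_k|^2dx$ converges weakly to a finite measure $\mu$. If $N\ge n$, the definition of $d_s$ gives $g^1=0$, and then $g^0=\operatorname{div}g^1=0$.

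a) Let $P$ be a bounded open set with $\mu(\partial P)=0$, and set $e_k(P):=e(\mathbf 1_PDz_k,\mathbf 1_Pv_k)$. We claim that
$$\limsup_k e_k(P)/t_k\le\|\Pi(\mathbf 1_Pg)\|_2.\tag{3.5}$$
Take $\eta\in C_c^\infty(P)$ with $0\le\eta\le1$. Since $\|z_k\|_2=o(t_k)$, we have $\|\eta Dz_k-D(\eta z_k)\|_2=o(t_k)$. For $\phi\in H_0^1$, both $g_k$ and $g$ are orthogonal to $D(\eta\phi)$, so
$$\int\eta\,(g_k/t_k-g)\cdot D\phi=-\int(g_k^1/t_k-g^1)\cdot(\phi\otimes\nabla\eta).$$
By Rellich's theorem this tends to zero uniformly for $\|D\phi\|_2\le1$. Thus $\Pi(\eta g_k)/t_k\to\Pi(\eta g)$ in $L^2$. As $G(\cdot,\mathbf 1_PX_k)=\mathbf 1_Pg_k$ and $|g_k|\le C|X_k|$, we obtain
$$\limsup_k e_k(P)/t_k\le\|\Pi(\eta g)\|_2+C\Big(\int_{\overline P}(1-\eta)^2d\mu\Big)^{1/2}.$$
Letting $\eta\uparrow\mathbf 1_P$ proves (3.5).

b) Consider a finite partition into such sets, and put $\kappa^2:=\sum_i\|\Pi(\mathbf 1_{P_i}g)\|_2^2$. We have $I(v_k)=\sum_i\int W(x,\mathbf 1_{P_i}X_k)$. By (3.2), (3.5) and the Cauchy-Schwarz inequality,
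$$\limsup_kt_k^{-2}\Big|I(v_k)-\sum_iI(\mathbf 1_{P_i}v_k)\Big|\le C\kappa(\kappa+1),$$
where $C$ does not depend on the partition. It remains to make $\kappa$ small.

c) In any family of parallel hyperplanes, all but countably many are $\mu$-null. Hence there are arbitrarily fine grids of cubes with $\mu$-null faces. If $N\ge n$, such a grid gives $\kappa=0$.

Suppose that $N<n$, and let $\varepsilon>0$. For a fine enough grid there is a bounded field $\tilde g$ with $\|g-\tilde g\|_2\le\varepsilon$ and of the following form: on each cube, $\tilde g^1=\chi M$, where $M$ is a constant matrix and $\chi$ is smooth with compact support in the cube. Since $N<n$, there is a unit vector $\nu$ with $M\nu=0$. Cut the cube into thin slices by $\mu$-null hyperplanes normal to $\nu$.

Let $P$ be a slice and let $\phi\in H_0^1$, extended by zero. Integration by parts produces no boundary term, so
$$\Big|\int_P\tilde g\cdot D\phi\Big|=\Big|\int_P(\tilde g^0-M\nabla\chi)\cdot\phi\Big|\le\tilde C|P|^{1/q'}\|D\phi\|_2,$$
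with $\tilde C$ independent of the slicing. For the partition formed by all the slices,
$$\kappa\le\varepsilon+\tilde C\Big(\sum_i|P_i|^{2/q'}\Big)^{1/2}.$$
Since $2/q'>1$, the sum tends to zero with the thickness of the slices. □

## 4 Optimality conditions

### 4.1 A minimum principle for inclusions

Let $x\in\Omega$ be a Lebesgue point of $Y$, or any point of $\overline\Omega$ if $\bar u$ is regular. Put $T_x:=\mathbb R^n$ if $x\in\Omega$. If $x\in\partial\Omega$ has outer normal $\nu_x$, put $T_x:=\{s\mid s\cdot\nu_x<0\}$. Let $\mathcal G_x$ be the closure in $L^2(T_x;E)$ of $\{(0,\nabla\phi)\mid\phi\in C_c^\infty(T_x;\mathbb R^N)\}$, and let $\Pi_x$ be the orthogonal projection onto $\mathcal G_x$.

**Definition 4.1.** An *inclusion* at $x$ is a measurable map $w:T_x\to U-\bar u(x)$ with bounded support. Its *corrector* is the unique $\zeta_w\in\mathcal G_x$ such that $\Pi_xG(x,\zeta_w,w)=0$. Its *cost* is
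$$\mathcal W_x(w):=\int_{T_x}W(x,\zeta_w(s),w(s))\,ds.$$
For regular $\bar u$, the *cell rate* $\alpha_c$ is the infimum of $\mathcal W_x(w)/\|w\|_2^2$ over all $x\in\overline\Omega$ and all nonzero inclusions at $x$.

The point $x$ is frozen in these formulas, and the corrector exists by strong monotonicity. Estimates (3.2) hold, with the same proof, for $\Pi_x,\zeta_w,\mathcal W_x$ in place of $\Pi,Dz[v],I$. When $w$ takes a single nonzero value, $\mathcal W_x(w)$ is a topological derivative in the sense of [10, 21], up to normalization.

A sequence $v_k\in\mathcal V\setminus\{0\}$ is a *needle sequence* if the diameter of $\{v_k\ne0\}$ tends to zero and, for some fixed $\delta>0$, $|v_k|\ge\delta$ on this set. The *needle rate* $\alpha_{\rm nd}$ is the infimum of $\liminf_k I(v_k)/\|v_k\|_2^2$ over all needle sequences. Clearly $\alpha_1\le\alpha_{\rm nd}$. The next lemma is proved in the appendix.

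**Lemma 4.2.** *If $\bar u$ is regular, then $\alpha_1\le\alpha_c\le\alpha_{\rm nd}$.*

In the interior, the necessary condition does not require regularity.

**Proposition 4.3.** *Let $\alpha\le\alpha_1$ be a real number. At every Lebesgue point $x_0\in\Omega$ of $Y$, we have $\mathcal W_{x_0}(w)\ge\alpha\|w\|_2^2$ for all inclusions $w$.*

*Proof.* Fix $w\ne0$ and $\theta\in(0,1)$. Choose $\phi\in C_c^\infty(\mathbb R^n;\mathbb R^N)$ such that $\zeta:=(0,\nabla\phi)$ satisfies $\|\zeta-\zeta_w\|_2\le\theta$. Then $h:=G(x_0,\zeta,w)$ is bounded, has bounded support, and satisfies $\|\Pi_{x_0}h\|_2\le C\theta$. Write $f_r(x):=f((x-x_0)/r)$ and define
$$v^r:=\mathbf 1_{\{w_r\ne0\}}\,(\bar u(x_0)+w_r-\bar u)\in\mathcal V.$$
Since $x_0$ is a Lebesgue point of the bounded function $Y$, as $r\to0$ we have
$$\|v^r-w_r\|_2^2+\|G(\cdot,\zeta_r,v^r)-h_r\|_2^2+\|W(\cdot,\zeta_r,v^r)-W(x_0,\zeta_r,w_r)\|_1=o(r^n).$$
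Moreover, $\|\zeta_r-D(r\phi_r)\|_2=o(r^{n/2})$ and
$$\|\Pi h_r\|_2\le C\|h^0_r\|_{q'}+r^{n/2}\|\Pi_{x_0}h\|_2\le(C\theta+o(1))\,r^{n/2}.$$
Thus (3.2) gives $r^{-n}I(v^r)=\mathcal W_{x_0}(w)+O(\theta)+o(1)$. Let $r\to0$ and then $\theta\to0$. □

Thin plates give an algebraic consequence. For $w\in U-\bar u(x)$ and a unit vector $\nu$, let $b\in\mathbb R^N$ be the unique solution of $G^1(x,(0,b\otimes\nu),w)\,\nu=0$, and put
$$\mathcal E(x,w,\nu):=W(x,(0,b\otimes\nu),w).$$

**Lemma 4.4.** *Suppose that $x\in\Omega$ and that $\mathcal W_x\ge\alpha\|\cdot\|_2^2$ on all inclusions. Then $\mathcal E(x,w,\nu)\ge\alpha|w|^2$ for all $w\in U-\bar u(x)$ and all unit vectors $\nu$.*

*Proof.* The projection $\Pi_x$ is the Fourier multiplier $h\mapsto(0,h^1\omega\otimes\omega)$, where $\omega$ is the direction of the frequency. Let $S$ be a box with thickness $1$ in the direction $\nu$ and other sides of length $L$. As $L\to\infty$, the spectral mass of $|S|^{-1/2}\mathbf 1_S$ concentrates on the directions $\pm\nu$. The pair $\mathbf 1_S\,((0,b\otimes\nu),w)$ therefore has defect $o(|S|^{1/2})$. By (3.2), $\mathcal W_x(\mathbf 1_Sw)/|S|\to\mathcal E(x,w,\nu)$. □

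**Remark 4.5.** Write $\delta H:=W(x,0,w)$ for the increment of the Hamiltonian.

(i) If $a$ does not depend on $u$, then $\zeta_w=0$ and $\mathcal W_x(w)=\int\delta H$. In this case $\alpha_c>0$ is the global quadratic growth of the Hamiltonian used in [3].

(ii) Let $N=1$ and $a=A(x,u)\nabla y$ with $A$ symmetric, and let $\varphi,\ell$ be independent of $\nabla y$. With $\delta A:=A(x,\bar u+w)-A(x,\bar u)$,
$$\mathcal E(x,w,\nu)=\delta H+\frac{(\delta A\nabla\bar y\cdot\nu)(\delta A\nabla\bar p\cdot\nu)}{A(x,\bar u+w)\nu\cdot\nu}.$$
Thus $\mathcal E\ge0$ is the maximum principle of [16], recalled in [17, theorem 2.1].

(iii) The translation method from the theory of composites gives an algebraic sufficient test. Suppose that, for some $N\times N$ matrix $\Lambda$,
$$W(x,\zeta,w)+G^1(x,\zeta,w)\cdot\Lambda\zeta^1\ge\alpha|w|^2$$
for all $\zeta=(0,\zeta^1)$ and all $w\in U-\bar u(x)$. Then $\mathcal W_x\ge\alpha\|\cdot\|_2^2$, because $(0,\Lambda\zeta_w^1)\in\mathcal G_x$.

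In [3], growth of the Hamiltonian forces the control to be continuous. The following counterpart is proved in the appendix.

**Theorem 4.6.** *Assume (H1)-(H3), that $Y$ is bounded and that $\alpha_1>0$. Then $Y\in H^1(\Omega)$. If $n=2$, then $Y$ is Hölder continuous on $\overline\Omega$, so $\bar u$ is regular.*

### 4.2 Second order conditions on the critical cone

In this subsection $N=m=1$ and $U=[u_-,u_+]$, with $u_-<u_+$. The *critical cone* is
$$C_{\mathcal K}(\bar u):=\{v\in L^2(\Omega)\mid v\ge0\text{ where }\bar u=u_-,\ v\le0\text{ where }\bar u=u_+,\ H_u(x)v=0\text{ a.e.}\}.$$

**Proposition 4.7.** *In this setting, let $\bar u$ be regular with $\alpha_c>0$. Then $\alpha_\infty>0$ if and only if $Q>0$ on $C_{\mathcal K}(\bar u)\setminus\{0\}$.*

*Proof.* a) Suppose that $\alpha_\infty>0$, and let $v\in C_{\mathcal K}(\bar u)\setminus\{0\}$. Let $v_j$ equal $v$ where $\bar u+v/j\in U$, and $0$ elsewhere. Then $v_j$ is bounded and $v_j\to v$ in $L^2$. Proposition 3.2, applied to $tv_j$ with $t\downarrow0$, gives $Q(v_j)\ge2\alpha_\infty\|v_j\|_2^2$. Hence $Q(v)>0$.

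b) For the converse, we first prove a Gårding inequality. By lemma 4.4 and continuity, $\mathcal E(x,w,\nu)\ge\alpha_cw^2$ for every $x\in\overline\Omega$. Expanding to first order gives $H_u(x)w\ge0$ on $U-\bar u(x)$. On $\mathbb R^n\times\mathbb R$, consider the quadratic forms
$$\mathcal A_x(\zeta,w):=H_{(\xi,u)^2}(x)((0,\zeta),w)^2,\qquad\mathcal B_x(\zeta,w):=(a_{\xi^1}(x)\zeta+a_u(x)w)\cdot\zeta.$$

Let $(\zeta,w)\ne0$ be a zero of $\mathcal B_x$. By ellipticity $w\ne0$. Also, $\zeta=b\nu$ for a unit vector $\nu$ such that $(a_{\xi^1}\zeta+a_uw)\cdot\nu=0$; if $\zeta=0$, take $\nu$ orthogonal to $a_u(x)$. This is the linearization of the equation defining $b$ in $\mathcal E$. If $H_u(x)=0$, expanding $\mathcal E$ to second order therefore gives $\mathcal A_x(\zeta,w)\ge2\alpha_cw^2$. The sign constraint on $w$ plays no role, since $\mathcal A_x$ is even.

It follows that, for each $x$ and for large $K$, the form $\mathcal A_x+K|H_u(x)|w^2$ is positive at the nonzero zeros of $\mathcal B_x$. Finsler's lemma [9] states that a form with this property becomes positive definite after adding a suitable real multiple of $\mathcal B_x$. By continuity, compactness and a partition of unity, there are $K,c>0$ and a smooth function $\lambda$ such that
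$$\mathcal A_x(\zeta,w)+K|H_u(x)|w^2+\lambda(x)\mathcal B_x(\zeta,w)\ge2cw^2\quad\text{on }\overline\Omega.$$
Testing the linearized equation with $\lambda\hat z$ shows that $\int\lambda\mathcal B_x(\nabla\hat z,v)=O(\|\hat z\|_2\|v\|_2)$. The same bound holds for $Q(v)-\int\mathcal A_x(\nabla\hat z,v)$. Therefore
$$Q_K(v):=Q(v)+K\int_\Omega|H_u|v^2\ge c\|v\|_2^2-C\|\hat z[v]\|_2^2.\tag{4.1}$$
The map $v\mapsto\hat z[v]$ is compact in $L^2$, so $Q_K$ is weakly lower semicontinuous.

c) Suppose that $Q>0$ on $C_{\mathcal K}(\bar u)\setminus\{0\}$ but $\alpha_\infty\le0$. By proposition 3.2 there are $v_k\in\mathcal V\setminus\{0\}$ with $\|v_k\|_\infty\to0$ and
$$\int_\Omega|H_u||v_k|+\tfrac12Q(v_k)\le o(\|v_k\|_2^2).$$
Along a subsequence, $h_k:=v_k/\|v_k\|_2$ converges weakly to some $h$. Since $\int|H_u||h_k|\to0$, we have $h\in C_{\mathcal K}(\bar u)$. For large $k$ we have $2|v_k|\ge Kv_k^2$, so $Q_K(h_k)\le o(1)$. Thus $Q(h)=Q_K(h)\le0$, which forces $h=0$. Then $\hat z[h_k]\to0$ in $L^2$, and (4.1) gives the contradiction $c\le0$. □

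### 4.3 Characterization of quadratic growth in the strong sense

We start with a statement that needs no continuity.

**Theorem 4.8.** *Assume (H1)-(H2) and that $Y$ is bounded. Then $\alpha_s=\alpha_1=\min\{\alpha_\infty,\alpha_{\rm nd}\}$.*

*Proof.* We may assume that $U$ has more than one point. We already know that $\alpha_s\le\alpha_1\le\min\{\alpha_\infty,\alpha_{\rm nd}\}$.

a) Fix a real $\alpha<\min\{\alpha_\infty,\alpha_{\rm nd}\}$ and $\theta>0$. Choose $\varepsilon$ such that $I(v)\ge\alpha\|v\|_2^2$ whenever $\|v\|_\infty\le\varepsilon$, and let $\delta_0$ be given by theorem 3.3. By the definition of $\alpha_{\rm nd}$, there is $r>0$ such that the same inequality holds whenever $\{v\ne0\}$ has diameter at most $r$ and $|v|\ge\delta_0$ on that set.

Take $v_k\ne0$ with $\|v_k\|_1\to0$ and $I(v_k)/\|v_k\|_2^2\to\alpha_1$. Split $v_k=v_k^\flat+v_k^\sharp$ as in theorem 3.3. Then $I(v_k^\flat)\ge\alpha\|v_k^\flat\|_2^2$. Since $|v_k^\sharp|\ge\delta_0$ wherever it is nonzero, (2.3) gives
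$$d_s(v_k^\sharp)\le C\|v_k^\sharp\|_{q'}\le C\delta_0^{1-2/q'}\|v_k^\sharp\|_2^{2/q'}=o(\|v_k^\sharp\|_2).$$
By theorem 3.4, along a subsequence,
$$I(v_k^\sharp)\ge\sum_iI(\mathbf 1_{P_i}v_k^\sharp)-\theta\|v_k^\sharp\|_2^2\ge(\alpha-\theta)\|v_k^\sharp\|_2^2,$$
the case $v_k^\sharp=0$ being trivial. Adding the two parts gives $I(v_k)\ge(\alpha-2\theta)\|v_k\|_2^2$. Hence $\alpha_1\ge\min\{\alpha_\infty,\alpha_{\rm nd}\}$.

b) Fix a real $\alpha<\alpha_1$ and $\theta>0$. Take $v_k\ne0$ with $d_s(v_k)\to0$ and $I(v_k)/\|v_k\|_2^2\to\alpha_s$. If a subsequence tends to zero in $L^2$, then $\alpha_s\ge\alpha_1$. Otherwise $d_s(v_k)=o(\|v_k\|_2)$. Since $U$ is bounded, there is $r>0$ such that $I(v)\ge\alpha\|v\|_2^2$ for every $v\in\mathcal V$ supported in a set of diameter at most $r$. Theorem 3.4 then gives $\alpha_s\ge\alpha-\theta$. Hence $\alpha_s\ge\alpha_1$. □

We can now prove the main result.

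**Theorem 4.9.** *Assume (H1)-(H2) and let $\bar u\in\mathcal K$ be regular. Then*
$$\alpha_s=\alpha_1=\min\{\alpha_\infty,\alpha_c\}.$$
*In particular, $J$ has local quadratic growth at $\bar u$ in the strong sense if and only if there are $\alpha,\varepsilon>0$ such that*

(i) *$\mathcal W_x(w)\ge\alpha\|w\|_2^2$ for every $x\in\overline\Omega$ and every inclusion $w$ at $x$;*

(ii) *$\int_\Omega H_u(x)\cdot v\,dx+\frac12Q(v)\ge\alpha\|v\|_2^2$ for every $v\in\mathcal K-\bar u$ with $\|v\|_\infty\le\varepsilon$.*

*If $N=m=1$ and $U$ is a nondegenerate interval, condition (ii) may be replaced by $Q>0$ on $C_{\mathcal K}(\bar u)\setminus\{0\}$.*

*Proof.* Lemma 4.2 and theorem 4.8 give
$$\alpha_1\le\min\{\alpha_\infty,\alpha_c\}\le\min\{\alpha_\infty,\alpha_{\rm nd}\}=\alpha_1=\alpha_s.$$
Condition (i) says that $\alpha_c>0$. By proposition 3.2, condition (ii) says that $\alpha_\infty>0$. The last assertion is proposition 4.7. □

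If $\bar u$ takes its values in the interior of $U$, condition (ii) simply means that $H_u=0$ and that $Q$ is coercive. Theorems 4.6 and 4.9 together give the following.

**Corollary 4.10.** *Let $n=2$, assume (H1)-(H3), and let $\bar u\in\mathcal K$ have Lipschitz state and adjoint state. Then $J$ has local quadratic growth at $\bar u$ in the strong sense if and only if $\bar u$ is regular and satisfies (i) and (ii).*

### 4.4 Sharpness of the conditions

**Example 4.11** (the maximum principle is not sufficient). Let $N=m=1$ and $U=[-1,1]$. Choose $y_0,p_0\in C_c^\infty(\Omega)$ equal to $x_1$ and $x_2$, respectively, on a ball centered at $x_0$. Let $\chi\ge0$ be smooth and supported in this ball, with $\chi(x_0)=1$. Let $\beta\ge0$ be smooth, with $\beta=0$ on $(-\infty,1/2]$ and $\beta(1)=1$. For $\kappa,\alpha>0$, take
$$a=\nabla y+\kappa\chi(x)\big(\beta(u)\,\partial_1y\,e_1+\beta(-u)\,\partial_2y\,e_2\big),\qquad\varphi=\Delta y_0,\qquad\ell=\alpha u^2-y\Delta p_0.$$
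At $\bar u=0$ we have $\bar y=y_0$, $\bar p=p_0$ and
$$W(x,\zeta,w)=\alpha w^2-\kappa\chi(x)\beta(-w)\,\zeta^1\cdot e_2.$$
If $v\ge-1/2$, the last term vanishes. If $v\le1/2$, then $z[v]=0$. In both cases $I(v)=\alpha\|v\|_2^2$, and the same reasoning applies to inclusions. Thus $Q(v)=2\alpha\|v\|_2^2$ and $\delta H=\mathcal E=\alpha w^2$. Every inclusion with a single nonzero value has cost $\alpha\|w\|_2^2$, whatever its shape.

Now take $w=\mathbf 1_{S_+}-\mathbf 1_{S_-}$ at $x_0$, where $S_+$ is the unit ball and $S_-$ is a ball in $\{s_1>1,\ s_2>1\}$. Let $V$ be the Newtonian potential with $\Delta V=\mathbf 1_{S_+}$. Then $\zeta_w^1=-\kappa\nabla\partial_1V+O(\kappa^2)$ in $L^2$, and $\nabla V=s/(n|s|^n)$ outside $S_+$. Hence
$$\mathcal W_{x_0}(w)=\alpha\|w\|_2^2-\kappa^2\int_{S_-}\frac{s_1s_2}{|s|^{n+2}}\,ds+O(\kappa^3).$$
This is negative if first $\kappa$ and then $\alpha$ are chosen small. By lemma 4.2, $\bar u$ is not even an $L^1$ local minimum.

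**Example 4.12** (the boundary and the flux). Let $N=n$, $m=1$, $U=[0,1]$, and
$$a=\nabla y+u\,\mathrm{Id},\qquad\varphi=0,\qquad\ell=K|\nabla y|^2+u^2-(1+\kappa)u^4,$$
with $K,\kappa>0$. At $\bar u=0$ we have $Y=0$, $\alpha_\infty\ge1$ and $\zeta_w=-\Pi_x(0,w\,\mathrm{Id})$.

(i) Take $K=1$ and $\kappa<1$. At interior points Plancherel's theorem gives $\|\zeta_w\|_2=\|w\|_2$, so $\mathcal W_x(w)\ge(1-\kappa)\|w\|_2^2$.

At a boundary point, let $w=\mathbf 1_S$ for a ball $S\subset T_x$. The half-space corrector is the projection onto $\mathcal G_x$ of the whole-space corrector. The latter is minus the Hessian of the Newtonian potential of $S$, which does not vanish outside $T_x$. Thus $\|\zeta_w\|_2^2<|S|$, and $\mathcal W_x(w)=\|\zeta_w\|_2^2-\kappa|S|<0$ for $\kappa$ close to $1$. The boundary points therefore cannot be omitted in theorem 4.9.

(ii) Take $\kappa=1$, and let $\langle u\rangle$ be the mean of $u$. If $\langle u\rangle\le1/4$, then considering separately $u\le1/2$ and $u\ge1/2$ gives
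$$u^2-2u^4\ge\tfrac12u^2-32(u-\langle u\rangle)^2.$$
Nečas' inequality $\|u-\langle u\rangle\|_2\le C\|\nabla u\|_{H^{-1}}$ and the state equation give $\|u-\langle u\rangle\|_2\le C\|\nabla y_u\|_2$. So $\alpha_1\ge1/2$ for large $K$. However, $u\equiv1$ has the same state as $\bar u$ and a lower cost. The flux therefore cannot be omitted from $d_s$ when $N=n$, nor, after adding trivial equations, when $N>n$.

## 5 Appendix

*Proof of lemma 2.4.* Write $z=z[v]$ and $g[v]=\mathbb A\,Dz+h$, where
$$\mathbb A:=\int_0^1F_\xi(x,D\bar y+tDz,\bar u+v)\,dt,\qquad h:=G(x,0,v),\qquad|h|\le C|v|.$$
For this fixed $\mathbb A$, let $\mathcal S$ be the solution operator $h\mapsto Dz$ of $\Pi(\mathbb A\,Dz+h)=0$. By (H2) it is bounded on $L^2$. Move the lower order terms to the right-hand side. Theorem 2.3 and the embeddings $H_0^1\subset L^q$ and $L^2\subset W^{-1,q}$ then show that $\mathcal S$ is bounded on $L^q$. Its adjoint is the solution operator for $\mathbb A^{T}$, so $\mathcal S$ is also bounded on $L^{q'}$. These bounds do not depend on $v$, which proves the first estimate in (2.3). The second follows from $W_0^{1,q'}\subset L^2$ and $L^{q'}\subset H^{-1}$. □

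*Proof of lemma 4.2.* Fix $x_0\in\overline\Omega$ and write $T=T_{x_0}$. Choose a ball $B$ centered at $0$ and a volume preserving $C^{1,1}$ diffeomorphism $\Phi$ of $\mathbb R^n$ such that
$$\Phi(0)=x_0,\qquad\Phi'(0)=\mathrm{Id},\qquad\Phi(B\cap T)=\Omega\cap\Phi(B)=:\Omega_0.$$
A translation will do, composed with a shear if $x_0\in\partial\Omega$.

Let $S_k\subset T$ be sets of measure $t_k^2>0$ that shrink to $0$. Suppose that $v_k\in\mathcal V$ vanishes outside $\Phi(S_k)$, that the inclusion $w_k$ vanishes outside $S_k$, and that $(\bar u+v_k)\circ\Phi=\bar u(x_0)+w_k$ on $S_k$. We claim that
$$\|v_k\|_2^2=\|w_k\|_2^2+o(t_k^2),\qquad I(v_k)=\mathcal W_{x_0}(w_k)+o(t_k^2).\tag{5.1}$$
The first relation follows from the continuity of $\bar u$. For the second, write $z_k,X_k,g_k$ for the fields associated with $v_k$.

a) *Concentration.* By lemma 2.4, $\|X_k\|_2^2+\|X_k\|_q^q\le Ct_k^2$, $\|z_k\|_2=o(t_k)$ and $g_k/t_k\rightharpoonup0$ in $L^2$. Let $\chi$ be smooth and vanish near $x_0$. Testing $\Pi g_k=0$ with $\chi^2z_k$ gives, for large $k$,
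$$c\int\chi^2|\nabla z_k|^2\le\int\chi^2g_k\cdot Dz_k=-\int g_k^1\cdot(z_k\otimes\nabla\chi^2)=o(t_k^2).$$
So $X_k$ and $g_k$ are $o(t_k)$ in $L^2$ outside every neighborhood of $x_0$.

b) *Freezing.* On $\Omega_0$, set $\tilde X_k:=(Dz_k,w_k\circ\Phi^{-1})$ and
$$\Delta_k:=|G(x_0,\tilde X_k)-G(x,X_k)|^2+|W(x_0,\tilde X_k)-W(x,X_k)|.$$
By (3.1), $\Delta_k\le C(|Dz_k|^2+\mathbf 1_{\Phi(S_k)})$. Where $|x-x_0|\le\rho$ and $|Dz_k|\le K$, the constant $C$ can be replaced by a quantity $\omega_K(\rho)$ that tends to zero with $\rho$. On $\Phi(S_k)$ this follows from the uniform continuity of $G$ and $W$. Off that set it follows from Taylor's formula and the uniform continuity of $G_\zeta$ and $W_{\zeta\zeta}$. Together with a), this gives, for $K\ge1$,
$$\limsup_kt_k^{-2}\int_{\Omega_0}\Delta_k\le C\omega_K(\rho)+CK^{2-q}.$$
Hence $\int_{\Omega_0}\Delta_k=o(t_k^2)$.

Take $\eta\in C_c^\infty(\Phi(B))$ equal to $1$ near $x_0$, and put $\zeta_k:=(0,\nabla((\eta z_k)\circ\Phi))\in\mathcal G_{x_0}$. By a), $\zeta_k-Dz_k\circ\Phi=o(t_k)$ in $L^2(B\cap T)$. Using (3.1), we conclude that
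$$\|G(x_0,\zeta_k,w_k)-\mathbf 1_B\,g_k\circ\Phi\|_{L^2(T)}=o(t_k),\qquad\int_TW(x_0,\zeta_k,w_k)=I(v_k)+o(t_k^2).$$

c) *The defect.* Let $\phi\in C_c^\infty(T;\mathbb R^N)$ with $\|\nabla\phi\|_2\le1$. Put $\psi:=\phi\circ\Phi^{-1}-c_\phi$, where $c_\phi$ is the mean of $\phi$ on $B$ if $x_0\in\Omega$, and $c_\phi=0$ otherwise. Then $\eta\psi\in H_0^1$, and $\|\psi\|_{H^1(\Omega_0)}\le C$ by Poincaré's inequality. By a), b) and the state equation, uniformly in $\phi$,
$$\int_TG^1(x_0,\zeta_k,w_k)\cdot\nabla\phi=\int\eta\,g_k^1\cdot\nabla\psi+o(t_k)=-\int(\eta g_k^0+g_k^1\nabla\eta)\cdot\psi+o(t_k).$$
The last integral is uniformly $o(t_k)$ by Rellich's theorem. So $(\zeta_k,w_k)$ has defect $o(t_k)$ in the cell problem, and (3.2) proves (5.1).

d) *Conclusion.* Given an inclusion $w\ne0$ at $x_0$, apply (5.1) to $w_k(s)=w(ks)$ and $S_k=\{w_k\ne0\}$. By scaling, $I(v_k)/\|v_k\|_2^2\to\mathcal W_{x_0}(w)/\|w\|_2^2$. Hence $\alpha_1\le\alpha_c$.

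Given a needle sequence, extract a subsequence that realizes the lower limit and whose supports shrink to a point $x_0$. Apply (5.1) with $S_k=\Phi^{-1}(\{v_k\ne0\})$. Since $t_k^2\le\delta^{-2}\|v_k\|_2^2$, that limit is at least $\alpha_c$. Hence $\alpha_c\le\alpha_{\rm nd}$. □

*Proof of theorem 4.6.* We compare $\bar u$ with its translates and use Widman's hole-filling method [22]. Fix $\alpha\in(0,\alpha_1)$. It suffices to work near a point $x_0\in\overline\Omega$. A change of variables by the map $\Phi$ above preserves the hypotheses and the conclusions. So, after a rotation, we may assume that $\Omega$ coincides near $x_0$ with $\mathbb R^n$ or with $\{x_n>0\}$.

For points $x,x'$ at distance $h$, write $[f]:=f(x')-f(x)$. Then $|[\bar y]|+|[\bar p]|\le Ch$ and $|[F]|+|[H_\xi]|\le C(h+|[Y]|)$. The definitions of $G$, $W$ and $H$, together with (H1)-(H3), give
$$G(x,[D\bar y],[\bar u])=[F]+O(h),\qquad G(x',-[D\bar y],-[\bar u])=-[F]+O(h),\tag{5.2}$$
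$$W(x,[D\bar y],[\bar u])+W(x',-[D\bar y],-[\bar u])=[F]\cdot[D\bar p]+[H_\xi]\cdot[D\bar y]+O(h|[Y]|),\tag{5.3}$$
$$c|[\nabla\bar p]|^2\le-[H_\xi]\cdot[D\bar p]+C|[D\bar p]|\,(h+|[D\bar y]|+|[\bar u]|).\tag{5.4}$$

a) *Comparison with a translate.* Let $\tau$ be a unit vector, orthogonal to $e_n$ in the boundary case, and take $x'=x+h\tau$. Let $B=B_\rho$ be the intersection of $\Omega$ with a small ball of radius $\rho$ near $x_0$, and put $M:=\|[Y]\|_{L^2(B)}$. Consider the four norms
$$\|(1-\Pi)\mathbf 1_B[D\bar y]\|_2,\quad\|(1-\Pi)\mathbf 1_B[D\bar p]\|_2,\quad\|\Pi\mathbf 1_B[F]\|_2,\quad\|\Pi\mathbf 1_B[H_\xi]\|_2,$$
and the four norms obtained by first translating these fields by $h\tau$. Let $e$ be the sum of the eight norms and of $h|B|^{1/2}$. Splitting each factor by means of $\Pi$, we see that the integral over $B$ of the product of $[F]$ or $[H_\xi]$ with $[D\bar y]$ or $[D\bar p]$ is $O(e(e+M))$.

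The variations $v:=\mathbf 1_B[\bar u]$ and $v':=-v(\cdot-h\tau)$ belong to $\mathcal V$ and are small in $L^1$. By (5.2), the field $\mathbf 1_B[D\bar y]$ has defect at most $Ce$ for $v$, and minus its translate has defect at most $Ce$ for $v'$. Hence (3.2) and (5.3) give
$$2\alpha\|v\|_2^2\le I(v)+I(v')\le Ce(e+M),\qquad\|[D\bar y]\|_{L^2(B)}\le C(\|v\|_2+e).$$
Integrating (5.4) and using Young's inequality, we also get $\|[D\bar p]\|^2_{L^2(B)}\le Ce(e+M)$. Thus $M^2\le Ce(e+M)$, that is,
$$M\le Ce.\tag{5.5}$$

b) *Derivatives in the direction $\tau$.* Let $\rho<\rho'$ and $A:=B_{\rho'}\setminus B_\rho$. Let $\eta$ be a cutoff between the two concentric balls, with $|\nabla^j\eta|\le C(\rho'-\rho)^{-j}$ for $j=1,2$. Replacing $\mathbf 1_B$ by $\eta$ in the eight norms changes them by at most $C\|[Y]\|_{L^2(A)}+Ch|A|^{1/2}$.

Let $c_1,c_2\in\mathbb R^N$, both zero if the larger ball meets $\partial\Omega$. For $\phi\in H_0^1$ and small $h$, we have $\eta([\bar y]-c_1)\in H^1_0$ and
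$$\eta[D\bar y]-D(\eta([\bar y]-c_1))=\big(\eta c_1,\,-([\bar y]-c_1)\otimes\nabla\eta\big),\tag{5.6}$$
$$\int\eta[F]\cdot D\phi=c_2\cdot\int\eta[F^0]-\int[F^1]\cdot((\phi-c_2)\otimes\nabla\eta).\tag{5.7}$$
The second identity is the state equation and its translate tested with $\eta(\phi-c_2)$. The same identities hold for $\bar p$ and $H_\xi$, and for the translated fields.

Take $c_1=c_2=0$, and in (5.7) transfer the difference onto $\phi\otimes\nabla\eta$. This gives $e\le C\|[Y]\|_{L^2(A)}+Ch(\rho'-\rho)^{-2}$. By (5.5), the function $f(\rho):=\|[Y]\|^2_{L^2(B_\rho)}$ satisfies
$$f(\rho)\le\vartheta f(\rho')+Ch^2(\rho'-\rho)^{-4}$$
for a fixed $\vartheta<1$ and all $\rho<\rho'\le\rho_0$. Iterating this inequality [12, lemma 6.1] yields $f(\rho_0/2)\le Ch^2\rho_0^{-4}$. So $\partial_\tau Y\in L^2$ near $x_0$.

c) *The normal derivative.* In the boundary case, let $\nabla'$ be the tangential gradient, and put
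$$Z:=(\nabla'\bar y,\ \nabla'\bar p,\ F^1e_n,\ H_\xi^1e_n).$$
Given two Lebesgue points $x,x'$, repeat step a) in the finite dimensional space $E$. Replace $\Pi$ by the projection onto $\{(0,b\otimes e_n)\mid b\in\mathbb R^N\}$, and replace $I(v)$, $I(v')$ by $\mathcal E(x,[\bar u],e_n)$, $\mathcal E(x',-[\bar u],e_n)$. The lower bound for $\mathcal E$ comes from proposition 4.3 and lemma 4.4, and (3.2) holds with the same proof. Here $e\le C(h+|[Z]|)$, so (5.5) becomes
$$|[Y]|\le C(h+|[Z]|).$$
Thus $Y$ is almost everywhere a Lipschitz function of $(x,Z)$.

The tangential derivatives of $Z$ are bounded by $C(1+|\nabla'Y|)$. So are its normal derivatives, by the symmetry of second derivatives and equations (2.1)-(2.2). Therefore $Y\in H^1$ near $x_0$, and
$$|\nabla Y|\le C(1+|\nabla'Y|).\tag{5.8}$$

d) *The plane.* Let $n=2$ and $\rho'=2\rho$, and let $\|D\phi\|_2\le1$. If the larger ball is compactly contained in $\Omega$, take for $c_1,c_2$ the means of $[\bar y]$ and $\phi$ on $A$. If it is centered on the flat boundary, take $c_1=c_2=0$. In both cases Poincaré's inequality holds on $A$ with constant $C\rho$. Moreover,
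$$|c_1|\le Ch,\qquad|c_2|\le C\rho^{-2/q},\qquad\Big|\int\eta[F^0]\Big|\le Ch\rho.$$
Hence (5.6)-(5.7) give $e\le C\|[Y]\|_{L^2(A)}+Ch\rho^{1-2/q}$. Divide (5.5) by $h$, let $h\to0$, and use (5.8) in the boundary case. We find
$$\int_{B_\rho}|\nabla Y|^2\le C\int_{B_{2\rho}\setminus B_\rho}|\nabla Y|^2+C\rho^{2-4/q}.$$
Add $C\int_{B_\rho}|\nabla Y|^2$ to both sides and iterate over dyadic radii, passing from interior balls to boundary balls when the radius reaches the distance to $\partial\Omega$. This gives $\int_{B_\rho}|\nabla Y|^2\le C\rho^{2\gamma}$ for some $\gamma>0$ and all centers near $x_0$. By Morrey's Dirichlet growth theorem [11, theorem 7.19], applied after even reflection in the boundary case, $Y$ is Hölder continuous. □
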